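# Generic Global Convergence of Randomly Relaxed CQ Methods for Nonconvex Polynomial Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a simultaneous relaxed CQ method whose optimal step length is multiplied by independent factors, uniform on $(0,\gamma_U)$ with $\gamma_U<2$. The sets are given by polynomial inequalities and equations and need not be convex. Suppose that the matrix is injective and the polynomials are generic among those of degree at most $d$, where $d\ge3$. If the problem is solvable, then from all but finitely many starting points the iterates converge almost surely, and R-linearly, to a solution, however many infeasible local minima the residual has. For any solvable polynomial problem and any matrix, the method almost surely reaches every residual tolerance once the constraints are multiplied by a suitable random positive weight. The constants depend on the problem, and no polynomial complexity bound is claimed.

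**Keywords.** CQ algorithm, nonconvex split feasibility problem, optimal step length, random relaxation, global convergence.

**Mathematics Subject Classification:** 65K10, 90C26, 65H10, 60J05

## 1 Introduction

Given closed sets $C\subseteq\mathbb R^N$, $Q\subseteq\mathbb R^M$ and a real $M\times N$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [4] asks for a point of

$$C^*=\{x\in C\mid Ax\in Q\}.\tag{1.1}$$

For convex sets, Byrne's CQ algorithm [3] solves it by projections onto $C$ and $Q$. Yang [22] replaced these sets by halfspaces obtained by linearizing their defining functions, and Qu and Xiu [17] removed the need to know $\|A\|$. Li [12] then introduced step lengths that maximize a guaranteed decrease of the distance to $C^*$, multiplied by relaxation factors in $(0,2)$.

All these proofs use convexity to ensure that the halfspaces contain the sets. The iterations themselves need only values and gradients. Indeed, the first test problem solved in [12] has the nonconvex set $Q=\{x\mid x_3-1-x_1^2\le0\}$. That example is benign, since its squared residual has no infeasible critical point. But it raises the question of whether such a method can solve problems whose residual has infeasible local minima.

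The general results known for the nonconvex SFP give convergence to stationary points [6, 8], which may be infeasible. Convergence of projection methods to a solution is known near a regular solution [11], and globally in special configurations such as a sphere and a line [1].

The optimal step length gives reason to expect more. If $f$ is half the squared residual, the simultaneous form of the method is

$$x^{k+1}=x^k-\gamma_k\frac{2f(x^k)}{\|\nabla f(x^k)\|^2}\nabla f(x^k).\tag{1.2}$$

Near an infeasible critical point the step length is unbounded. This alone is not enough, since for every constant $\gamma_k$ there are problems with stable infeasible cycles. We draw the $\gamma_k$ independently and uniformly from $(0,\gamma_U)$, where $0<\gamma_U<2$, and prove three results.

1. **Traps contain affine subspaces** (Theorems 3.1 and 4.1). Assume a growth condition at infinity, and that $f$ is analytic near its infeasible critical points, with distinct nonzero Hessian eigenvalues there. Then every closed infeasible set which has a noncritical point and which (1.2) cannot leave contains an affine subspace of positive dimension. Near a critical point, $\nabla f$ is tangent to this subspace.

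2. **Generic problems are solved globally** (Theorem 4.2). Let $A$ be injective, and let the constraints be generic polynomials of degree at most $d$. Here $d\ge3$, or $d=2$ and at least two constraints are equations. If $C^*\ne\emptyset$, then (1.2) converges almost surely and R-linearly to a solution from all but finitely many starting points. The sets may be unbounded or disconnected.

3. **Every polynomial problem can be treated after reweighting** (Theorem 4.3). Let $A$ and the polynomials be arbitrary, with $C^*\ne\emptyset$. After the constraints are multiplied once by a suitable random positive function, which leaves $C^*$ unchanged, the method almost surely reaches every residual tolerance.

Random restarts or added noise can also give almost sure success. Iteration (1.2) uses neither. It randomizes one scalar per step, moves only along the usual direction, and is Fejér monotone when the data are convex.

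The iteration is not new. Its step length goes back to Polyak [16]; see [7] for simultaneous subgradient projections and [13] for the SFP. Raydan and Svaiter [18] used random relaxation on convex quadratics. The idea that a target value makes higher minima repelling appears in Griewank's generalized descent [9], and the instability of Polyak's step under an underestimated optimal value is studied in [15].

The closest theorem known to us is Sumi's [20]. It states that Newton's method with suitable random complex relaxation almost surely finds a root of a polynomial in one complex variable, from every noncritical starting point. This bypasses McMullen's impossibility theorem [14] for purely iterative rational algorithms; see also [19]. In that setting the modulus of the polynomial has no local minima other than roots. Real systems do have such minima, and our proof is by a different argument.

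Section 2 collects notation and tools. Section 3 states the methods and analyzes the sets that can trap them. Section 4 proves convergence. Section 5 gives counterexamples to stronger statements, and Section 6 concludes.

## 2 Preliminaries

Let $C$ and $Q$ be defined by finitely many polynomials $c_i$ and $q_j$ of degree at most $d$. Each imposes either an inequality "$\le0$" or an equation "$=0$". List the functions $c_i$ and $q_j\circ A$ as $g=(g_1,\dots,g_m)$, and put

$$r_i(x)=\begin{cases}\max\{g_i(x),0\}&\text{for an inequality},\\ g_i(x)&\text{for an equation},\end{cases}\qquad F(x)=\sum_{i=1}^m r_i(x)\nabla g_i(x).$$

Then $C^*=\{r=0\}$, and $F$ is the gradient of $\frac12\|r\|^2$ and is locally Lipschitz. We assume throughout that $C^*\neq\emptyset$, and write

$$D(x)=\operatorname{dist}(x,C^*),\qquad \omega(x)=1+\|x\|.$$

The signs $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of $x$. For example,

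$$\|F(x)\|\lesssim\omega(x)^{d-1}\|r(x)\|.\tag{2.1}$$

A property of a coefficient vector is *generic* if it holds outside a proper real algebraic subset. It then holds on an open dense set of full measure. We use two standard facts. The first follows from the dimension theory of semialgebraic sets [2, Sections 2.8 and 9.3].

**Lemma 2.1.** *Let $\Omega$ be a semialgebraic set of dimension at most $k$, and let $B\subseteq\Omega\times\mathbb R^n$ be semialgebraic. If every fibre $\{a\mid(x,a)\in B\}$ has codimension at least $k+1$, then the projection of $B$ to $\mathbb R^n$ lies in a proper algebraic subset.*

**Lemma 2.2** (Lévy; see [21, Section 12.15])**.** *Let $(\mathcal F_k)$ be a filtration and $B_k\in\mathcal F_{k+1}$. Almost surely, infinitely many $B_k$ occur if and only if $\sum_k\mathbb P(B_k\mid\mathcal F_k)=\infty$.*

The *jet* of a smooth function at a point is its Taylor polynomial of degree three. Consider a jet with zero gradient, Hessian $H$ and third derivative $T$. Call it *good* if $H$ has $N$ distinct nonzero eigenvalues and its orthonormal eigenvectors $e_1,\dots,e_N$ satisfy

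$$T(e_i,e_i,e_j)\ne0\qquad\text{for all }i\ne j.$$

All other jets with zero gradient are *bad*.

A *flat* of a function $f$ is an affine subspace $p+E$, with $\dim E\ge1$, such that $\nabla f(p)=0$ and $\nabla f(p+y)\in E$ for all sufficiently small $y\in E$.

**Lemma 2.3.** *The bad jets form a semialgebraic set of codimension at least $N+1$. If $p+E$ is a flat of $f$ and the jet of $f$ at $p$ is good, then $E=\mathbb R^N$.*

**Proof.** The definition of a bad jet is semialgebraic. A zero gradient imposes $N$ conditions. Almost every $H$ has distinct nonzero eigenvalues, and for such an $H$ the bad tensors $T$ lie in finitely many hyperplanes. This proves the first assertion.

For the second, differentiate the inclusion $\nabla f(p+y)\in E$ at $y=0$. One differentiation gives $HE\subseteq E$, so $E$ is spanned by some of the $e_i$. A second gives $T(e_i,e_i,e_j)=0$ whenever $e_i\in E$ and $e_j\notin E$. Hence $E$ contains every $e_j$. □

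## 3 Randomly relaxed CQ methods

**Algorithm 1.** Initialization: choose $\gamma_U\in(0,2)$ and $x^0\in\mathbb R^N$, and set $k=0$.

*Step 1. Stopping criterion:* If $r(x^k)=0$, stop.

*Step 2. Direction:* Compute $h^k=F(x^k)$.

*Step 3. Relaxed optimal step:* Draw $\gamma_k$ uniformly from $(0,\gamma_U)$, independently of the past, and set

$$x^{k+1}=x^k-\gamma_k\beta_k^*h^k,\qquad\beta_k^*=\frac{\|r(x^k)\|^2}{\|h^k\|^2}.$$

Increase $k$ by one and return to Step 1.

**Algorithm 2.** Choose an integer $\ell$ with $2\ell>\max\{d,3\}$ and a polynomial $\varphi$ of degree at most three. Put $\psi(x)=\|x\|^{2\ell}+\varphi(x)$. Run Algorithm 1 with the direction

$$h^k=F(x^k)+\|r(x^k)\|^2\nabla\psi(x^k).$$

Algorithm 2 is Algorithm 1 applied to the functions $e^\psi g_i$. To treat both together, put $\psi=0$ for Algorithm 1, and define

$$f=\tfrac12e^{2\psi}\|r\|^2,\qquad X=\{\nabla f\ne0\},\qquad\Sigma=\{\nabla f=0\}\setminus C^*.$$

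On $X$, both methods read

$$x^{k+1}=x^k-\gamma_kv(x^k),\qquad v=\frac{2f\,\nabla f}{\|\nabla f\|^2}.\tag{3.1}$$

A sequence that stops in $C^*$ is continued as a constant. The step is undefined on $\Sigma$. If $\Sigma$ is countable and $x^0\notin\Sigma$, the iterates almost surely avoid $\Sigma$, because each new iterate is uniformly distributed on a segment.

**Remark 3.1.** Suppose that there is one inequality for each set, with nonzero gradients $\xi^k=\nabla c(x^k)$ and $\eta^k=\nabla q(Ax^k)$. In terms of the usual halfspaces $C_k$ and $Q_k$,

$$F(x^k)=\|\xi^k\|^2(I-P_{C_k})x^k+\|\eta^k\|^2A^T(I-P_{Q_k})Ax^k.$$

If $c$ and $q$ are convex, then $\langle F(x),x-x^*\rangle\ge\|r(x)\|^2$ for $x^*\in C^*$. A step $-\beta F(x)$ therefore reduces $\|x-x^*\|^2$ by at least $2\beta\|r\|^2-\beta^2\|F\|^2$. The step length $\beta_k^*$ of Algorithm 1 maximizes this bound.

**Remark 3.2.** If $C_k=C=\mathbb R^N$ and $Q$ is given by one inequality, both algorithms of [12] have the form (3.1) with $\psi=0$. In the notation of that paper, put $s_k=\alpha_k\|A^T\eta^k\|^2/\|\eta^k\|^2$. The predictor is $x^k-s_kv(x^k)$, and it is accepted exactly when $s_k\le\mu$. The optimal correction and extension lengths are $1/(1-s_k)$ and $1/\delta_k$. The two updates are thus $x^k-\delta_ks_kv(x^k)$ and $x^k-\gamma_ks_kv(x^k)$. With constant relaxation factors, and $\alpha_k$ drawn uniformly from the acceptable values, each becomes our Algorithm 1.

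We first record the contraction property needed near $C^*$.

**Lemma 3.1.** *Let $K\ge1$, and let $\varrho:\mathbb R^N\to(0,\infty)$ be $1$-Lipschitz. Suppose that every $x$ with $0<D(x)<\varrho(x)$ belongs to $X$ and satisfies*

$$K^{-1}D(x)\le\|v(x)\|\le KD(x),\qquad 2\langle v(x),x-z\rangle\ge\Big(1+\frac{\gamma_U}2\Big)\|v(x)\|^2\tag{3.2}$$

*for a nearest point $z\in C^*$. Put $\kappa=(2-\gamma_U)/(4K^2)$ and $U=\{x\mid(1+K/\kappa)D(x)<\varrho(x)\}$. If $x^j\in U$, then for all $k\ge j$,*

$$D(x^{k+1})\le(1-\kappa\gamma_k)D(x^k),\qquad\|x^{k+1}-x^k\|\le K\gamma_kD(x^k).\tag{3.3}$$

*In particular, the iterates then converge almost surely to a point of $C^*$.*

**Proof.** If $0<D(x^k)<\varrho(x^k)$, then

$$D(x^{k+1})^2\le D(x^k)^2-\gamma_k\Big(1+\frac{\gamma_U}2-\gamma_k\Big)\|v(x^k)\|^2\le(1-2\kappa\gamma_k)D(x^k)^2,$$

and (3.3) follows. As long as (3.3) holds, the step from $x^k$ has length at most $(K/\kappa)(D(x^k)-D(x^{k+1}))$. The path from $x^j$ therefore has length at most $(K/\kappa)D(x^j)$. Hence $\varrho(x^{k+1})>D(x^j)\ge D(x^{k+1})$, and induction applies. The whole path has finite length, and $D(x^k)\to0$ because $\sum\gamma_k=\infty$ almost surely. □

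We now turn to the behavior away from $C^*$. Let $Y$ be a closed set with the following properties.

**(H1)** $f>0$ on $Y$, and there is $R>0$ such that $\langle\nabla f(x),x\rangle\ge2f(x)$ for all $x\in Y$ with $\|x\|\ge R$.

**(H2)** Near each $p\in\Sigma\cap Y$ the function $f$ is real analytic, and $\nabla^2f(p)$ has $N$ distinct nonzero eigenvalues.

The set $\Sigma\cap Y$ is then closed, discrete and contained in $\{\|x\|<R\}$, so it is finite. Moreover, (H1) gives $\langle v(x),x\rangle\ge\|v(x)\|^2$ for $x\in Y$ with $\|x\|\ge R$. For these $x$ and for $\gamma\ge0$,

$$\|v(x)\|\le\|x\|,\qquad\|x-\gamma v(x)\|^2\le\|x\|^2-\gamma(2-\gamma)\|v(x)\|^2.\tag{3.4}$$

A *trap* is a closed set $Z\subseteq Y$ that meets $X$ and satisfies $x-\gamma v(x)\in Z$ for all $x\in Z\cap X$ and $\gamma\in[0,\gamma_U]$.

**Theorem 3.1.** *Under (H1) and (H2), every trap contains a flat of $f$.*

**Proof.** Let $Z$ be a trap. Since $\Sigma\cap Y$ is finite, the closure of $Z\cap X$ is again a trap. We replace $Z$ by it, so that no critical point is isolated in $Z$. By definition,

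$$x\in Z,\quad t\ge0,\quad t\|\nabla f(x)\|^2\le2\gamma_Uf(x)\quad\Longrightarrow\quad x-t\nabla f(x)\in Z.\tag{3.5}$$

*Step 1: $f$ attains its minimum over $Z$ at a critical point.* On a compact part of $Z$, (3.5) allows all sufficiently small $t$. Convergence of Euler's method shows that a solution of $\dot x=-\nabla f(x)$ starting in $Z$ stays in $Z$. By (H1) it is bounded. It therefore has a critical cluster point in $Z$, where $f$ is no larger than at the start. Among the finitely many critical points in $Z$, one with the least value thus minimizes $f$ over $Z$.

Translate this point to the origin; (H1) will not be used again in this proof. Let $H=\nabla^2f(0)$ have eigenvalues $\lambda_i$ and orthonormal eigenvectors $e_i$.

*Step 2: the tangent cone.* Let $\mathcal T$ be the set of limits of $x_n/s_n$, where $x_n\in Z$ and $s_n\downarrow0$. It is a cone, and $\mathcal T\ne\{0\}$ because $0$ is not isolated in $Z$. Every $u\in\mathcal T$ satisfies

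$$(I-tH)u\in\mathcal T\quad(t\ge0),\qquad-Hu\in Z,\qquad\langle Hu,u\rangle\ge0.\tag{3.6}$$

Indeed, if $x_n/s_n\to u$, then $\nabla f(x_n)=s_nHu+o(s_n)$, while $f(x_n)\to f(0)>0$. For large $n$, (3.5) therefore allows any fixed $t$, which gives the first assertion. It even allows $t=1/s_n$, which gives the second. The third follows from $f(x_n)\ge f(0)$.

*Step 3: $Z$ contains a subspace.* Choose $u\in\mathcal T$ whose support $J=\{i\mid\langle u,e_i\rangle\ne0\}$ has the largest possible size. All $\lambda_i$ with $i\in J$ are positive. Otherwise $\prod_{\lambda_j>0}(I-H/\lambda_j)u$ would be a nonzero vector of $\mathcal T$ in the negative eigenspace of $H$, contrary to (3.6).

Renumber so that $J=\{1,\dots,n\}$, and put $E=\operatorname{span}\{e_1,\dots,e_n\}$. For $a\in E$, define $\Phi_a:\mathbb R^n\to E$ and $t^*\in\mathbb R^n$ by

$$\Phi_a(t)=\prod_{j=1}^n(I-t_jH)a,\qquad t^*=(1/\lambda_1,\dots,1/\lambda_n).$$

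Then $\Phi_a(t^*)=0$. The Jacobian of $\Phi_a$ at $t^*$ is diagonal, with entries

$$-\lambda_i\langle a,e_i\rangle\prod_{j\le n,\ j\ne i}(1-\lambda_i/\lambda_j).\tag{3.7}$$

It is invertible whenever $a$ has support $J$. So the values of $\Phi_u$ near $t^*$ cover a neighborhood of $0$ in $E$. These values lie in the cone $\mathcal T$, and hence $E\subseteq\mathcal T$. By (3.6), $E=-HE\subseteq Z$.

*Step 4: the subspace is a flat.* Let $\Pi$ be the orthogonal projection onto $E^\perp$. Suppose that $\Pi\nabla f$ does not vanish identically near $0$ in $E$. We shall construct a vector of $\mathcal T$ with larger support than $u$.

By analyticity, the restriction of $\Pi\nabla f$ to $E$ has a first nonzero homogeneous term $G$. Its degree $\nu$ is at least two, since $HE=E$. For small $y\in E$ and $w\in E^\perp$,

$$\Pi\nabla f(y+w)=Hw+G(y)+O\big(\|y\|^{\nu+1}+\|y+w\|\,\|w\|\big).$$

Start at $x_0=sa$, with $a\in E$ and $s$ small, and take finitely many steps $x_j=x_{j-1}-t_j\nabla f(x_{j-1})$. By induction, uniformly for bounded step lengths,

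$$x_j=sa_j+O(s^2),\qquad\Pi x_j=s^\nu b_j+O(s^{\nu+1}),\tag{3.8}$$

where $a_0=a$, $b_0=0$ and

$$a_j=(I-t_jH)a_{j-1},\qquad b_j=(I-t_jH)b_{j-1}-t_jG(a_{j-1}).$$

Let $\Psi(a)$ be the final vector $b_n$ for the step lengths $t^*$. If one preliminary step of length $t_0$ is inserted, the final vector becomes

$$B(a,t_0)=\Psi\big((I-t_0H)a\big)-t_0\prod_{j=1}^n(I-H/\lambda_j)\,G(a).$$

The matrix product is invertible on $E^\perp$, because the eigenvalues are distinct. It follows that the polynomial map $B$ is not identically zero. Indeed, $B(\cdot,0)=\Psi$, and if $\Psi\equiv0$ only the nonzero second term remains. We may therefore fix $a\in E$ and $t_0>0$ such that $B(a,t_0)\ne0$ and $a'=(I-t_0H)a$ has support $J$.

Let $x(s,t)$ be the point reached from $sa$ with step lengths $t_0,t_1,\dots,t_n$. By (3.5), it lies in $Z$ for small $s$ and for $t$ near $t^*$. Since $x(0,t)=0$, the map

$$\Theta(s,t)=s^{-1}(I-\Pi)x(s,t)-s^{\nu-1}u$$

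extends analytically to $s=0$, with $\Theta(0,t)=\Phi_{a'}(t)$. By (3.7) and the implicit function theorem, there is $t(s)\to t^*$ with $\Theta(s,t(s))=0$. Together with (3.8), this gives

$$s^{-\nu}x(s,t(s))\longrightarrow u+B(a,t_0)\qquad(s\downarrow0).$$

The limit belongs to $\mathcal T$. Its support is strictly larger than $J$, since $0\neq B(a,t_0)\in E^\perp$. This contradiction shows that $E$ is a flat. □

## 4 Convergence

Let $\mathcal F_k$ be generated by $\gamma_0,\dots,\gamma_{k-1}$, and let $\tau$ be the first index $k$ with $x^k\notin Y$.

**Theorem 4.1.** *Assume (H1) and (H2).*

*(a) If $Y$ contains no flat of $f$, then $\tau<\infty$ almost surely for every $x^0\in Y\cap X$. Moreover, for every compact $Y_0\subseteq Y\cap X$ there are $n\ge1$ and $\pi>0$ such that*

$$\mathbb P(\tau\le n)\ge\pi\qquad\text{for all }x^0\in Y_0.\tag{4.1}$$

*(b) If $Y$ contains a flat and $f$ is analytic near $Y$, then there is $x^0\in Y\cap X$ from which no choice of relaxation factors leads out of $Y$.*

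**Proof.** (a) Let $W$ be the set of points of $X$ from which some finite sequence of steps (3.1), with factors in $[0,\gamma_U]$, ends outside $Y$. By continuity $W$ is open, so $Z=Y\setminus W$ is closed. Every step from $Z\cap X$ stays in $Z$. If $Z$ met $X$, it would be a trap and would contain a flat by Theorem 3.1. Hence $Y\cap X\subseteq W$.

A sequence of steps that ends outside $Y$ still does so after small changes of the starting point and of the factors. A finite covering of $Y_0$ now gives (4.1).

It remains to find a compact $Y_0\subseteq Y\cap X$ that is almost surely visited infinitely often on the event $\{\tau=\infty\}$. Then (4.1) and the strong Markov property give $\mathbb P(\tau=\infty)=0$.

On this event the iterates almost surely visit $\{\|x\|<R\}$ infinitely often. Otherwise (3.4) would keep them in a compact part of $Y$, where $\|v\|$ is bounded away from zero. It would then force $\sum\gamma_k(2-\gamma_k)<\infty$, which has probability zero.

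These visits might all be close to $\Sigma$, so we need one more estimate. Let $O_\delta$ be the union of the open balls of radius $\delta$ around the points of $\Sigma\cap Y$. Choose $\delta\in(0,1/4)$ so that the balls forming $O_{2\delta}$ are disjoint and $\gamma_U\|v\|\ge4\delta$ on $Y\cap X\cap\{\|x\|\le R+2\}$.

For $x\in Y\cap X$, a segment $[x,x-\gamma_Uv(x)]$ that meets $O_\delta$ then has length at least $4\delta$. For each ball of $O_\delta$ that it meets, it has length at most $2\delta$ in that ball and at least $\delta$ in the surrounding annulus. Thus, on $\{\tau>k\}$,

$$\mathbb P(x^{k+1}\in O_\delta\mid\mathcal F_k)\le2\,\mathbb P(x^{k+1}\in O_{2\delta}\setminus O_\delta\mid\mathcal F_k).$$

By Lemma 2.2, on $\{\tau=\infty\}$ infinitely many visits to $O_\delta$ almost surely entail infinitely many visits to $O_{2\delta}\setminus O_\delta$. So $Y_0=(Y\cap\{\|x\|\le R+2\})\setminus O_\delta$ has the required property.

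(b) By analytic continuation, $\nabla f$ is tangent to the whole flat, so no step leaves it. The flat meets $X$ because $\Sigma\cap Y$ is finite. □

The analyticity in (b) holds for systems of equations and for a single inequality. For these problems, under (H1) and (H2), the absence of flats is both necessary and sufficient for almost sure escape from every noncritical point of $Y$.

The next two lemmas concern Algorithm 1, so that $f=\frac12\|r\|^2$. Write $g_i^\infty$ for the homogeneous part of $g_i$ of degree $d$.

**Lemma 4.1.** *Let $d\ge3$, or let $d=2$ and let at least two constraints be equations. A generic $m$-tuple $g$ of polynomials on $\mathbb R^N$ of degree at most $d$ has the following properties.*

*(a) Near each $p\in\Sigma$ the function $f$ is a polynomial, and its jet at $p$ is good.*

*(b) For each nonempty index set $J$, the functions $g_i$, $i\in J$, have linearly independent gradients at every common zero. The same holds for the $g_i^\infty$, $i\in J$, at every common zero on the unit sphere.*

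**Proof.** (a) Put $f_J=\frac12\sum_{i\in J}g_i^2$, where $J$ contains the indices of all equations. Fix $x$, and consider the tuples $g$ with $f_J(x)>0$. We claim that each of the following conditions has codimension at least $N+1$:

- (i) $\nabla f_J(x)=0$ and $g_l(x)=0$ for some $l\notin J$;
- (ii) the jet of $f_J$ at $x$ is bad.

The values and gradients of the $g_i$ at $x$ are independent coordinates, and some $g_i(x)$ with $i\in J$ is nonzero. This proves the claim for (i).

For (ii), let first $d\ge3$. Varying that $g_i$ in the direction of a polynomial $\phi$ of degree at most three varies $f_J$ in the direction $g_i\phi$. The jet of $g_i\phi$ at $x$ is arbitrary. The map from $g$ to the jet of $f_J$ is therefore a submersion, and Lemma 2.3 proves the claim.

If $d=2$, then $|J|\ge2$. Number $J$ from $1$, and let $a_i$, $b_i$, $S_i$ be the value, gradient and Hessian of $g_i$ at $x$. Fix $a=(a_i)_{i\in J}\ne0$. An orthogonal transformation of $(g_i)_{i\in J}$ preserves $f_J$, so we may assume that only $a_1$ is nonzero. The gradient of $f_J$ vanishes exactly when $b_1=0$, which is $N$ conditions. In that case

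$$H=a_1S_1+\sum_{i\ge2}b_ib_i^T,\qquad T(u,u,w)=\sum_{i\ge2}\big(2\langle b_i,u\rangle\langle S_iu,w\rangle+\langle b_i,w\rangle\langle S_iu,u\rangle\big).$$

Use $H$ as a coordinate in place of $S_1$. Almost every $H$ has distinct nonzero eigenvalues. For such an $H$, each $T(e_j,e_j,e_l)$ is a nonzero polynomial in $(b_i,S_i)_{i\ge2}$. Badness thus costs at least one more dimension, as claimed.

By Lemma 2.1, for generic $g$ neither (i) nor (ii) occurs for any $x$ and $J$ with $f_J(x)>0$. Given $p\in\Sigma$, let $J$ consist of the equations and the inequalities violated at $p$. Then $\nabla f_J(p)=0$. Since (i) fails, all other inequalities are strict at $p$, so $f=f_J$ near $p$. Since (ii) fails, the jet is good.

(b) At a fixed $x$, a common zero with dependent gradients has codimension

$$|J|+\max\{N-|J|+1,0\}\ge N+1.$$

At a fixed unit vector $x$, the gradients of the $g_i^\infty$ are arbitrary, and $g_i^\infty(x)=0$ means $\nabla g_i^\infty(x)\perp x$. The corresponding codimension is $|J|+\max\{N-|J|,0\}\ge N$. Apply Lemma 2.1 to $\mathbb R^N$ and to the sphere. □

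**Lemma 4.2.** *Let $d\ge2$, and let $g$ have property (b) of Lemma 4.1. Then*

$$\|r(x)\|\asymp\omega(x)^{d-1}D(x)\qquad\text{on }\mathbb R^N,\tag{4.2}$$

*and the hypotheses of Lemma 3.1 hold with $\varrho=\eta\omega$ for some $\eta\in(0,1)$.*

**Proof.** We first show that there are $\delta,\sigma>0$ such that

$$\|r(x)\|\le\delta\omega(x)^d\quad\Longrightarrow\quad\|F(x)\|\ge\sigma\omega(x)^{d-1}\|r(x)\|.\tag{4.3}$$

Otherwise there are $x_n\notin C^*$ with $\|r(x_n)\|=o(\omega(x_n)^d)$ and $\|F(x_n)\|=o(\omega(x_n)^{d-1}\|r(x_n)\|)$. Pass to a subsequence along which $r(x_n)/\|r(x_n)\|\to w$, and let $J$ be the support of $w$. Then

$$g_i(x_n)=o(\omega(x_n)^d)\quad(i\in J),\qquad\sum_{i\in J}w_i\nabla g_i(x_n)=o(\omega(x_n)^{d-1}).$$

A finite cluster point of $x_n$ contradicts (b) for the $g_i$. If $\|x_n\|\to\infty$, a cluster point of $x_n/\|x_n\|$ contradicts (b) for the $g_i^\infty$. This proves (4.3).

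Since $C^*\ne\emptyset$, we have $D\lesssim\omega$. The upper bound in (4.2) follows from the mean value theorem. The lower bound is clear if $x\in C^*$ or $\|r(x)\|\ge\delta(\omega(x)/2)^d$. In the remaining case, put

$$a=\sigma(\omega(x)/2)^{d-1},\qquad s=\min\{D(x),\omega(x)/2\}.$$

Let $y$ minimize $\|r(y)\|+\frac a2\|y-x\|$ over the ball $\|y-x\|\le s$. Then $\|r(y)\|\le\|r(x)\|\le\delta\omega(y)^d$. If $y$ were an interior point, then $r(y)\ne0$, and by (4.3) the gradient of $\|r\|$ at $y$ would have norm at least $a$. This contradicts minimality. Hence $\|y-x\|=s$ and $\|r(x)\|\ge as/2$, which proves (4.2).

Since $\|v\|=\|r\|^2/\|F\|$, (2.1) and (4.2) give

$$\|v(x)\|\gtrsim D(x)\qquad\text{on }X.\tag{4.4}$$

Now let $0<D(x)<\eta\omega(x)$, with $\eta$ small. By (4.2), the implication (4.3) applies. So $x\in X$ and $\|v(x)\|\lesssim D(x)$.

Let $z$ be a nearest solution. We have $r_i(x)g_i(x)=r_i(x)^2$ and $r_i(x)g_i(z)\le0$. Taylor's formula and (4.2) give

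$$\langle F(x),x-z\rangle\ge\|r(x)\|^2-O\big(\|r(x)\|\,\omega(x)^{d-2}D(x)^2\big)\ge(1-O(\eta))\|r(x)\|^2.$$

Thus $\langle v(x),x-z\rangle\ge(1-O(\eta))\|v(x)\|^2$. Since $\gamma_U<2$, (3.2) holds for small $\eta$. □

We can now prove the main result.

**Theorem 4.2.** *Fix an injective matrix $A$ and the number and types of the constraints. Let $d\ge3$, or let $d=2$ and let at least two constraints be equations. For generic polynomials $c_i,q_j$ of degree at most $d$, the following holds whenever $C^*\ne\emptyset$.*

*The set $\Sigma$ is finite. For every $\gamma_U\in(0,2)$ and every $x^0\notin\Sigma$, Algorithm 1 converges almost surely to a random point $x^\infty\in C^*$. Moreover,*

$$\mathbb E\|x^k-x^\infty\|^{1/2}\le K(x^0)\,\theta^k\qquad(k\ge0),\tag{4.5}$$

*where $K(x^0)<\infty$, and $\theta\in(0,1)$ depends only on the problem and on $\gamma_U$.*

**Proof.** Since $A$ is injective, $q\mapsto q\circ A$ is a linear surjection between the spaces of polynomials of degree at most $d$. Generic $c_i,q_j$ therefore give a tuple $g$ as in Lemma 4.1.

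*Step 1: Theorem 4.1 applies.* Let $U$ be the open set given by Lemmas 3.1 and 4.2, and let $Y$ be its complement. Then $\Sigma\subseteq Y$ and $Y\ne\mathbb R^N$. On $Y$ we have $D\gtrsim\omega$. So $\|r\|\gtrsim\omega^d$ on $Y$ by (4.2), and $\|v\|\gtrsim\omega$ on $Y\cap X$ by (4.4). Euler's identity for the $g_i^\infty$ gives

$$\langle F(x),x\rangle=d\,\|r(x)\|^2+O\big(\omega(x)^{d-1}\|r(x)\|\big).$$

As $d\ge2$, (H1) follows. Lemma 4.1(a) gives (H2), so $\Sigma$ is finite. By Lemma 2.3, $Y$ contains no flat.

*Step 2: a drift inequality.* Put $\chi(x)=\sum_{p\in\Sigma}\|x-p\|^{-1/2}$. Let $x\in Y\cap X$, and let $x^+$ be the next iterate. The mean of $\|\cdot-p\|^{-1/2}$ over a segment of length $s$ is at most $\sqrt{8/s}$. Since $\|v(x)\|\gtrsim1$, we get $\mathbb E\chi(x^+)\lesssim1$.

If $\|x\|\ge R$, then (3.4) and $\|v(x)\|\gtrsim\|x\|$ give $\mathbb E\|x^+\|^{1/2}\le\theta_0\|x\|^{1/2}$ for a constant $\theta_0\in(0,1)$. If $\|x\|<R$, nondegeneracy of the critical points gives $\|v(x)\|^{1/2}\lesssim1+\chi(x)$. In that case $\|x^+\|^{1/2}\le K_1(1+\chi(x))$ for a constant $K_1>0$.

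Hence $V(x)=1+\|x\|^{1/2}+(K_1/\theta_0)\chi(x)$ satisfies, for some $b>0$ and all $x\in Y\cap X$,

$$\mathbb EV(x^+)\le\theta_0V(x)+b,\qquad\|v(x)\|^{1/2}+D(x)^{1/2}\lesssim V(x).\tag{4.6}$$

*Step 3: the exit time has a geometric tail.* We use the weighting argument familiar from Harris' theorem [10]. Put $b'=b/(1-\theta_0)$ and $V_0=2b'/(1-\theta_0)$. The set $Y\cap\{V\le V_0\}$ is a compact subset of $X$. Choose $n$ and $\pi$ for it by (4.1), and put $\zeta=\pi/(2b')$. Iterating (4.6) gives, for $x^0\in Y\cap X$,

$$\mathbb E\big[1+\zeta V(x^n);\ \tau>n\big]\le\mathbb P(\tau>n)+\zeta\theta_0V(x^0)+\zeta b'.$$

If $V(x^0)\le V_0$, the right side is at most $1-\pi/2+\zeta\theta_0V(x^0)$. If $V(x^0)>V_0$, it is at most $1+\zeta\frac{1+\theta_0}2V(x^0)$. In both cases it is at most a fixed constant less than one times $1+\zeta V(x^0)$. By the Markov property and (4.6), there is $\theta_1\in(0,1)$ with

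$$\mathbb E[V(x^k);\ \tau>k]\lesssim\theta_1^kV(x^0)\qquad(k\ge0).\tag{4.7}$$

This also holds trivially for $x^0\in U$. In particular $\tau<\infty$ almost surely, and Lemma 3.1 gives convergence to a solution.

*Step 4: the rate.* Put $\Delta_k=\|x^{k+1}-x^k\|$ and $\theta_2=\mathbb E(1-\kappa\gamma_0)^{1/2}<1$. On $\{\tau>k\}$, (4.6) gives $\Delta_k^{1/2}\lesssim V(x^k)$. On $\{\tau=j\}$ with $j\le k$, (3.3) gives

$$\mathbb E[\Delta_k^{1/2}\mid\mathcal F_j]\lesssim\theta_2^{k-j}D(x^j)^{1/2}.$$

For $j\ge1$, on the same event, $D(x^j)^{1/2}\le(D(x^{j-1})+\Delta_{j-1})^{1/2}\lesssim V(x^{j-1})$. Also $D(x^0)^{1/2}\lesssim V(x^0)$. Summing over $j$ and using (4.7), we obtain

$$\mathbb E\Delta_k^{1/2}\lesssim(k+1)\max\{\theta_1,\theta_2\}^kV(x^0).$$

Since $\|x^k-x^\infty\|^{1/2}\le\sum_{i\ge k}\Delta_i^{1/2}$, (4.5) holds for any $\theta$ with $\max\{\theta_1,\theta_2\}<\theta<1$. □

**Remark 4.1.** By Markov's inequality and the Borel–Cantelli lemma, (4.5) implies that almost surely $\|x^k-x^\infty\|\le\theta^k$ for all large $k$. It also implies that, for a fixed problem and starting point, the expected number of indices with $\|x^k-x^\infty\|>\varepsilon$ is $O(\log(1/\varepsilon))$ as $\varepsilon\to0$.

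Structured problems, such as those with symmetries or with a noninjective $A$, may fall outside Theorem 4.2. Algorithm 2 moves the genericity requirement from the problem to the weight.

**Theorem 4.3.** *Let $A$ and the polynomials $c_i,q_j$ be arbitrary, with $C^*\ne\emptyset$. For generic $\varphi$, the set $\Sigma$ of Algorithm 2 is countable, and the following hold for all $\gamma_U\in(0,2)$ and $x^0\notin\Sigma$.*

*(a) Almost surely, $\inf_k\|r(x^k)\|=0$.*

*(b) Suppose also that for some $\varepsilon_0,\sigma>0$ the set $\{\|r\|\le\varepsilon_0\}$ is bounded and $\|F\|\ge\sigma\|r\|$ on it. Then $x^k$ converges almost surely to a solution.*

*In particular, if $\varphi$ has independent standard normal coefficients, these conclusions hold with probability one for any prescribed $x^0$.*

**Proof.** Let $\Omega_0$ be the set of infeasible points at which some $g_i\not\equiv0$ vanishes. It has dimension at most $N-1$. At a fixed infeasible $x$, the equation $F(x)+\|r(x)\|^2\nabla\psi(x)=0$ imposes $N$ independent affine conditions on $\varphi$. By Lemma 2.1, $\Sigma\cap\Omega_0=\emptyset$ for generic $\varphi$. The same observation shows that a prescribed $x^0$ is generically outside $\Sigma$.

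Near an infeasible $x\notin\Omega_0$, the function $\|r\|^2$ is a polynomial. Varying $\varphi$ in the direction $\phi$ varies $f$ in the direction $2f\phi$. Since $f(x)>0$, the map from $\varphi$ to the jet of $f$ at $x$ is a submersion. Badness of this jet is a semialgebraic condition on $(x,\varphi)$, because it is unaffected by dividing the jet by the number $e^{2\psi(x)}$.

Lemmas 2.1 and 2.3 now show that, for generic $\varphi$, the function $f$ is analytic with a good jet at every point of $\Sigma$. These points are isolated, so $\Sigma$ is countable.

(a) Fix $\varepsilon>0$ and let $Y=\{\|r\|\ge\varepsilon\}$. On $Y$, (2.1) gives

$$\frac{\langle\nabla f(x),x\rangle}{2f(x)}=\frac{\langle F(x),x\rangle}{\|r(x)\|^2}+\langle\nabla\psi(x),x\rangle\ge2\ell\|x\|^{2\ell}-O\big(\varepsilon^{-1}\omega(x)^d+\omega(x)^3\big).$$

Since $2\ell>\max\{d,3\}$, (H1) holds. So does (H2). As $Y\ne\mathbb R^N$, Lemma 2.3 shows that $Y$ contains no flat. Apply Theorem 4.1 with $\varepsilon=1,\frac12,\frac13,\dots$.

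(b) The minimization argument of Lemma 4.2, with $a=\sigma$ and $s=D(x)$, gives $\|r(x)\|\ge\sigma D(x)/2$ whenever $\|r(x)\|\le\varepsilon_0$. Put $h=F+\|r\|^2\nabla\psi$. Near the compact set $C^*$ we then have $\|h\|\asymp\|r\|\asymp D$. For a nearest solution $z$, Taylor's formula gives, as before,

$$\langle h(x),x-z\rangle\ge\big(1-O(D(x))\big)\|r(x)\|^2.$$

Since $v=\|r\|^2h/\|h\|^2$, Lemma 3.1 applies with a small constant $\varrho$. Its set $U$ contains $\{\|r\|<\varepsilon\}$ for small $\varepsilon$, and by (a) the iterates almost surely enter it. □

## 5 Examples

The following examples show the limits of Theorem 4.2. In each, $C=\mathbb R^N$, $A=I$ and $Q=\{g\le0\}$. At infeasible points Algorithm 1 then has $v=g\nabla g/\|\nabla g\|^2$.

**Example 1** (*Bounded step lengths fail*). Given $\bar t>0$, take $g(x)=1+\eta\|x\|^2-\|x\|^4$ with $0<\eta<1/(2\bar t)$. The problem is solvable, and $f$ has an infeasible local minimum at $0$ with Hessian $2\eta I$. Every nearby quartic gives a solvable problem with an infeasible local minimum $p$ whose Hessian eigenvalues lie in $(0,1/\bar t)$. A small ball around $p$ is invariant under $x\mapsto x-t\nabla f(x)$ for all $t\in[0,\bar t]$. So any fixed cap on the step length causes failure on an open set of problems and starting points.

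**Example 2** (*Constant relaxation fails*). This adapts the classical cycles of Newton's method. Fix $\gamma\in(0,2)$ and $N=1$. By Hermite interpolation there is a polynomial $g$ of degree exactly five with

$$g(0)=g(1)=1,\qquad g'(0)=-\gamma,\qquad g'(1)=\gamma,\qquad g''(0)=\gamma(\gamma-1).$$

The problem is solvable because the degree is odd. The map $x\mapsto x-\gamma g(x)/g'(x)$ exchanges $0$ and $1$, and its derivative vanishes at $0$. This attracting infeasible cycle persists under small changes of $g$.

**Example 3** (*The restriction for $d=2$ cannot simply be omitted*). For $g(x,y)=1+x^2-y^2$, the line $y=0$ is an infeasible trap. Every nearby quadratic has a corresponding principal axis with the same property. So there are infinitely many failing starting points for an open set of solvable quadratic problems.

**Example 4** (*A nongeneric problem can fail from an open set of starting points*). Let

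$$g(x,y)=(1+x^2)^2+x^2y^2-y^4.$$

The point $(0,1)$ is a solution. On $\Omega=\{x\ne0,\ |y|\le\frac12\min\{|x|,1\}\}$ we have

$$1\le\frac g{(1+x^2)^2}\le2,\qquad4\le\frac{|g_x|}{|x|(1+x^2)}\le\frac92,\qquad x^2\le2x^2-4y^2\le2x^2.$$

Since $g_y=y(2x^2-4y^2)$, it follows that

$$\frac1{21x^2}\le\frac g{\|\nabla g\|^2}\le\frac1{8x^2}.$$

A step from $\Omega$ therefore gives $|y^+|\le(1-\gamma/21)|y|$, and $x^+$ is uniform on an interval of length at least $\gamma_U/3$. Leaving $\Omega$ requires $|x^+|\le2|y|$, which has conditional probability at most $12|y|/\gamma_U$. From $(x^0,y^0)\in\Omega$, the probability of ever leaving $\Omega$ is thus at most

$$\frac{12|y^0|}{\gamma_U}\sum_{k\ge0}\Big(1-\frac{\gamma_U}{42}\Big)^k=\frac{504\,|y^0|}{\gamma_U^2}.$$

For small $|y^0|$, Algorithm 1 keeps $g\ge1$ forever with probability close to one. Hence genericity cannot be replaced by a random choice of the starting point. Algorithm 2 reaches every tolerance on this problem by Theorem 4.3.

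## 6 Conclusions

The optimal step length is derived from convexity, but with uniform random relaxation it also gives global convergence without convexity. Under (H1) and (H2), every trap contains a flat. Generic solvable problems of the class in Theorem 4.2 have no infeasible flats, and a generic weight removes them from every solvable polynomial problem.

The proofs give no useful estimate of how the constants grow with the dimension. Since polynomial feasibility is NP-hard, a general polynomial bound should not be expected. Two questions remain open. One is to find nonconvex classes on which the escape time is polynomial. The other is to extend the results to sequential methods, including those of [12] when $C\ne\mathbb R^N$.
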